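\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bigO}{\mathcal{O}}
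\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclarePairedDelimiter{\abs}{\vert}{\vert}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Maximizing $\norm{Av}$ without adjoints: tight bounds for limited storage and noisy evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator norm of a linear map $A$ from $\RR^d$ to $\RR^m$ is commonly computed by finding a unit vector $v$ for which $\norm{Av}$ is nearly maximal. For accuracy $\varepsilon$ this takes $\bigO(\log d/\sqrt\varepsilon)$ evaluations if the adjoint is available, and $d$ evaluations if the matrix can be stored. We show that these costs multiply when neither is possible: with $md^{1-\gamma}$ bits of storage, $\Theta(d\log d/\sqrt\varepsilon)$ evaluations are necessary and sufficient. Here $\gamma\in(0,1)$ is fixed, $d$ is large, $\varepsilon$ is small, and each evaluation carries Gaussian noise of a level between $d^{-\gamma/200}$ and $\varepsilon^2/\log^6d$. For a class of moderately tall matrices, with the error measured on the scale of their spectral width, the lower bound holds for every adaptive randomized algorithm. For square matrices and the relative error, it holds for every algorithm whose queries are determined by its random seed and $d^{2-\gamma/4}$ further bits. This includes random search and coordinate methods.
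\end{abstract}

\section{Introduction}
\label{sec:intro}

How many evaluations of a linear map $A\colon\RR^d\to\RR^m$ are needed to maximize $\norm{Av}$ on the unit sphere, if there is no routine for $A^*$ and no room for the matrix? Bresch, Lorenz, Schneppe and Winkler~\cite{blsw} introduced this setting for the computation of $\norm A$. They gave a random search method that keeps four vectors and converges almost surely, and they left the speed of convergence open. In this paper we study the best speed that any method can have.

\subsection{Motivation}

The setting comes from computed tomography. There, stepsizes depend on operator norms, the matrices are too large to be stored, and the available back-projector is often not the adjoint of the forward projector~\cite{blsw}.

Each restriction alone has a well-known remedy. With the adjoint, Chebyshev or Lanczos iteration for $A^*A$ reaches accuracy $\varepsilon$ in $\bigO(\log d/\sqrt\varepsilon)$ steps~\cite{kw}. With enough storage, $d$ evaluations reveal the matrix. Under both restrictions one can still imitate the adjoint through
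\begin{align}\label{eq:sweep}
A^*y=\big(\scp{Ae_i}{y}\big)_{i=1}^d,
\end{align}
but then \emph{every step} costs $d$ evaluations. This looks wasteful, since~\eqref{eq:sweep} keeps one number from each output vector and reads the whole matrix again and again. The same factor $d$ appears in the local rate of random search, and Bresch and Melnyk~\cite[Section~2.1]{bm} ask whether another adjoint-free method can avoid it. We prove that, in the model and range of parameters described below, it cannot be avoided.

\subsection{Related work}

Linear convergence of the method from~\cite{blsw} under a spectral gap is shown in~\cite{bm}. Limits of computing without the adjoint are studied in~\cite{bhot,dem,hht}. These lower bounds do not restrict the storage, so they cannot exceed $d$.

The closest lower bound is due to Simchowitz, El Alaoui and Recht~\cite{ser}. They show that a leading eigenvector of a symmetric matrix requires $\Omega(\log d/\sqrt{\mathrm{gap}})$ products in large dimension. We follow them in planting a spike just above the phase transition of~\cite{bbp} and bounding the growth of the information about it. Their matrix remains Gaussian on the subspace that has not been queried. In our setting no such subspace is left after $d$ queries.

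A product of dimension and iteration count also occurs in the work of Dorn et al.~\cite{dorn}, who prove the bound $\Omega(d\min\{d,\varepsilon^{-1/2}\})$ for minimizing convex quadratics from exact function values. In that model the oracle returns one number. Here it returns $m$ numbers, and the algorithm decides what to keep.

Storage lower bounds are known for learning from streams of data~\cite{raz,ssv,dh,px} and for nonsmooth convex optimization~\cite{mssv}. In those models the algorithm cannot query a matrix in directions of its own choice. We are not aware of an earlier lower bound larger than $d$ for the present problem.

Several tools have precedents. Fisher information was used to analyze messages of bounded length by Barnes, Han and \"Ozg\"ur~\cite{bho}. Bounding mutual information by Fisher information goes back to Stam and Efroimovich, see~\cite{stam,alpc}. Lemma~\ref{lem:messages}, which discloses the few directions on which a message depends strongly, is a Gaussian relative of the density-restoring partitions of~\cite{gpw}.

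\subsection{Contribution}

Fix $\gamma\in(0,1)$, and let $d$ be large. We consider algorithms with $md^{1-\gamma}$ bits of storage whose evaluations carry Gaussian noise of level $\sigma\ge d^{-\gamma/200}$. They have to return a unit vector that maximizes $\norm{Av}^2$ up to $\varepsilon\sqrt{d/m}$, for matrices with $\norm A\geq1$ and $\norm{A^*A-I}\le8\sqrt{d/m}$, where $d^{-\gamma/200}\le\varepsilon\le10^{-5}$.
\begin{itemize}
\item For $m=\lfloor d^{1+\gamma/2}\rfloor$, \emph{every} such algorithm needs at least
\begin{align*}
10^{-4}\,\gamma\,\frac{d\log d}{\sqrt\varepsilon}
\end{align*}
evaluations (Corollary~\ref{cor:main}). Its queries may be adaptive, and its computations and its use of the storage are arbitrary. For the smallest admissible $\varepsilon$, the bound exceeds the cost of reading the matrix by a power of $d$.
\item For $m=d$, where $\varepsilon$ is the relative error up to a constant factor, the same bound holds if the sequence of queries is determined by the random seed and $d^{2-\gamma/4}$ further bits.
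\item If moreover $\sigma\le\varepsilon^2/\log^6d$, both bounds are attained up to a factor $\bigO(1/\gamma)$ by Chebyshev iteration based on~\eqref{eq:sweep} (Theorem~\ref{thm:upper}). This method keeps only a fixed number of vectors, so additional storage up to $md^{1-\gamma}$ bits gains at most a constant factor.
\end{itemize}
The lower bounds are the main result. The upper bound combines standard ingredients. Our lower bounds do not cover exact evaluations, or methods that return an estimate of $\norm A$ without a vector. We return to this in Section~\ref{sec:conclusion}.

\subsection{Notation}

We write $\norm\cdot$ for the Euclidean norm and the operator norm, and $\norm\cdot_F$ for the Frobenius norm. Matrices carry the Frobenius inner product, and $\preceq$ is the semidefinite order. The orthogonal projector onto a subspace $\cV$ is $P_\cV$. A standard Gaussian matrix has independent $\cN(0,1)$ entries. Entropy and mutual information are denoted by $\Ent$ and $\MI$, and logarithms are natural. We write $a\lesssim b$ or $a\le Cb$ with absolute constants. The standard facts (F1)--(F5) are stated in Appendix~\ref{sec:appendix}.

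\section{Adjoint-free algorithms with limited storage}
\label{sec:model}

Let $m\ge d$, put $\varrho\coloneqq\sqrt{d/m}$, and let
\begin{align*}
\cA_{m,d}\coloneqq\big\{A\in\RR^{m\times d}\ \big|\ \norm A\ge1,\ \norm{A^*A-I}\le8\varrho\big\}.
\end{align*}
The width $\varrho$ is the scale of the spectrum of a normalized Gaussian matrix of this shape. We call a unit vector $\hat v$ an \emph{$\varepsilon$-maximizer} if
\begin{align*}
\norm{A\hat v}^2\ge\norm A^2-\varepsilon\varrho .
\end{align*}
For $m=d$ the class consists of all matrices with $1\le\norm A\le3$. In this case an $\varepsilon$-maximizer gives $\norm A$ with relative error at most $\varepsilon$, and a vector that gives relative error $\varepsilon/18$ is an $\varepsilon$-maximizer.

An algorithm with $T$ evaluations and \emph{storage} $S$ has a random seed $\omega$, which is not counted as storage, and states $z_t\in\{0,1\}^S$ with $z_0=0$. For $t=1,\dots,T$ it does the following.
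\begin{enumerate}
\item It chooses a query $x_t$ with $\norm{x_t}\le1$ as a function of $(t,z_{t-1},\omega)$.
\item It receives $y_t=Ax_t+\sigma m^{-1/2}g_t$, with independent $g_t\sim\cN(0,I_m)$.
\item It chooses $z_t$ as a function of $(t,z_{t-1},y_t,\omega)$.
\end{enumerate}
Its output is a unit vector $\hat v$ that depends on $(z_T,\omega)$. All these functions are arbitrary measurable maps. The error in $y_t$ has norm about $\sigma$.

We say that the algorithm has \emph{feedback} at most $F$ if, for each seed, at most $2^F$ sequences $(x_1,\dots,x_T)$ can occur. Feedback limits only how the outputs influence later queries. It does not limit what is computed from them.

\begin{remark}[Feedback of common methods]
The method of~\cite{blsw} can be run by evaluating $A$ only at its normalized Gaussian samples and updating the image of the iterate by linearity. Then $F=0$. If it evaluates $A$ at its iterates and search directions instead, the queries are determined by the seed and the stepsizes. With words of $\bigO(\log d)$ bits this gives $F=\bigO(T\log d)$, as does any adaptive choice of coordinate directions. Each completely arbitrary query vector adds $\bigO(d\log d)$ bits.
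\end{remark}

\subsection{Details of an optimal algorithm}

Put $M\coloneqq(A^*A-I)/\varrho$. Then $\norm M\le8$, and $\hat v$ is an $\varepsilon$-maximizer exactly if $\scp{\hat v}{M\hat v}\ge\lambda_{\max}(M)-\varepsilon$. A \emph{sweep} approximates $Mx$ with $d+1$ evaluations. It queries $x/\norm x$ and keeps the answer $y$. It then queries $e_1,\dots,e_d$, collects the inner products of the answers with $y$ in a vector $\tilde x$, and returns $\widetilde M(x)\coloneqq(\norm x\tilde x-x)/\varrho$. We set $\widetilde M(0)=0$. Algorithm~\ref{alg:cheb} uses sweeps in a Chebyshev iteration and finds the right shift by bisection.

\begin{algorithm}[htb]
\caption{Chebyshev iteration with sweeps}\label{alg:cheb}
\begin{algorithmic}[1]
\State Set $\mu_-=-8$, $\mu_+=8$ and $\hat v=e_1$.
\While{$\mu_+-\mu_->\varepsilon$}
\State Set $\mu=(\mu_++\mu_-)/2$, $\Delta=(\mu_+-\mu_-)/4$ and $n=\lceil30\log d/\sqrt\Delta\rceil$.
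\State Set $x^{-1}=0$ and draw $x^0$ uniformly from the unit sphere.
\For{$k=0,\dots,n-1$}
\State $x^{k+1}=2x^k+\tfrac14\big(\widetilde M(x^k)-\mu x^k\big)-x^{k-1}$.
\EndFor
\State Let $x$ be the longest of the iterates, normalized.
\If{$\scp x{\widetilde M(x)}\ge\mu-\Delta/2$} set $\hat v=x$ and $\mu_-=\mu-\Delta$
\Else{} set $\mu_+=\mu+\Delta$.
\EndIf
\EndWhile
\State \textbf{return} $\hat v$
\end{algorithmic}
\end{algorithm}

\subsection{The upper bound}

As in the analysis of the noisy power method~\cite{hp}, we control both the norm of each error and its component along a leading eigenvector.

\begin{theorem}\label{thm:upper}
Let $d$ be sufficiently large, $d\le m\le d^2$, $1/d\le\varepsilon\le1$ and $\sigma\le\varepsilon^2/\log^6d$. For every $A\in\cA_{m,d}$, Algorithm~\ref{alg:cheb} returns an $\varepsilon$-maximizer with probability at least $2/3$. It can be run with
\begin{align*}
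T\lesssim\frac{d\log d}{\sqrt\varepsilon},\qquad S\lesssim m\log d,\qquad F\lesssim\frac{d\log^2d}{\sqrt\varepsilon}.
\end{align*}
\end{theorem}
\begin{proof}
Each pass of the outer loop multiplies $\mu_+-\mu_-$ by $3/4$ and has $\Delta>\varepsilon/4$. Hence there are $\bigO(\log d)$ passes and $\bigO(\log d/\sqrt\varepsilon)$ sweeps in total.

Let $w$ be a leading unit eigenvector of $M$. The error of a sweep at $x$ is
\begin{align*}
\sigma d^{-1/2}\norm x\,\big(A^*g+(\scp{g_i}y)_{i=1}^d\big),
\end{align*}
where $g,g_1,\dots,g_d$ are the noise vectors of its evaluations. With probability $1-o(1)$, all these errors have norm $\bigO(\sigma\norm x)$ and a component $\bigO(\sigma\norm x\sqrt{\log d/d})$ along $w$, and all starting vectors satisfy $\abs{\scp{x^0}w}\ge d^{-1/2}\log^{-2}d$. We work on this event.

Consider a pass with $\lambda_{\max}(M)\ge\mu+\Delta$. The matrix $M_\mu=I+(M-\mu I)/8$ has spectrum in $[-1,\cosh s]$, where $\cosh s$ is its largest eigenvalue and $s\ge\sqrt\Delta/3$. With the Chebyshev polynomials $U_k$ of the second kind and the errors $\xi^i$ of the recursion,
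\begin{align}\label{eq:cheb}
x^k=U_k(M_\mu)x^0+\sum_{i<k}U_{k-1-i}(M_\mu)\xi^i .
\end{align}
We have $e^{ks}\le U_k(\cosh s)=\norm{U_k(M_\mu)}\le(k+1)e^{ks}$. Since $\sigma n^2=o(\varepsilon)$, induction gives $\norm{x^k}\le2(n+1)e^{ks}$. Therefore
\begin{align*}
\abs{\scp{x^n}w}\ge e^{ns}d^{-1/2}\big(\log^{-2}d-C\sigma n^3\sqrt{\log d}\big)\ge d^9 .
\end{align*}
Let $\bar x$ be the longest iterate. We have $\abs{U_k}\le k+1$ on $[-1,1]$. So by~\eqref{eq:cheb}, the part of $\bar x$ that belongs to eigenvalues of $M$ below $\mu$ has norm at most $(n+1)(1+C\sigma n\norm{\bar x})=o(\varepsilon)\norm{\bar x}$. Thus $\scp x{Mx}\ge\mu-o(\varepsilon)$.

The quantity in the test differs from $\scp x{Mx}$ by $\bigO(\sigma)=o(\varepsilon)$. Hence the test succeeds whenever $\lambda_{\max}(M)\ge\mu+\Delta$, and success implies $\scp x{Mx}\ge\mu-\Delta$. The inequalities $\mu_-\le\scp{\hat v}{M\hat v}$ and $\lambda_{\max}(M)\le\mu_+$ are therefore preserved, which proves correctness.

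Floating point numbers with $\bigO(\log d)$ bits add at most $d^{-10}(\norm{x^k}+\norm{x^{k-1}})$ to $\xi^k$ and $d^{-10}$ to the test, which affects none of these estimates. The algorithm keeps a fixed number of vectors, and each sweep has only one query that is not a basis vector. This gives the bounds on $S$ and $F$.
\end{proof}

\begin{remark}[Dropping one of the restrictions]
With an oracle for $A^*$, a sweep can be replaced by two evaluations, so $\bigO(\log d/\sqrt\varepsilon)$ evaluations suffice. With unlimited storage, $d$ evaluations give $\tilde A=A+\sigma m^{-1/2}N$ with a standard Gaussian $N$. By (F1), $\norm{\tilde A^*\tilde A-A^*A-\sigma^2I}\lesssim\sigma\varrho$ with high probability. So for the noise levels of Theorem~\ref{thm:upper}, a leading right singular vector of $\tilde A$ is an $\varepsilon$-maximizer. In particular, such noise does not by itself make the problem hard.
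\end{remark}

\section{The lower bound}
\label{sec:lower}

The hard matrix is Gaussian with a planted term proportional to $uv^*$. We divide the run into stages of at most $d/2$ queries, and measure the information about $u$ and $v$ after stage $j$ by normalized quantities $p_j$ and $q_j$. Up to small additive errors we will show
\begin{align*}
p_j\le\big(1+\bigO(\sqrt\varepsilon)\big)\,q_j,\qquad q_j\le\big(1+\bigO(\sqrt\varepsilon)\big)\,\frac{p_j+p_{j-1}}2 .
\end{align*}
The first inequality allows knowledge of $v$ to become knowledge of $u$ at once, by applying $A$. The second reflects the missing adjoint. What is learned about $u$ during a stage can be used only on the half of $\RR^d$ queried in that stage, because earlier outputs could not be kept. Together they limit the growth of $q_j$ to a factor $1+\bigO(\sqrt\varepsilon)$ per stage.

We work under the following assumption. The exponents have not been optimized.

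\begin{assumption}\label{ass:main}
We have $\gamma\in(0,1)$, the dimension $d$ is sufficiently large in terms of $\gamma$, and with $K\coloneqq d^{\gamma/200}$,
\begin{gather*}
d\le m\le dK^{100},\qquad K^{-1}\le\varepsilon\le10^{-5},\qquad\sigma\ge K^{-1},\\
S\le md^{1-\gamma},\qquad F\le\varrho\,md\,K^{-45}.
\end{gather*}
\end{assumption}

In particular $\varrho\ge K^{-50}$, and any fixed power of $\log m$ is at most $K$.

\subsection{The hard matrices}

Put $\delta\coloneqq2\sqrt\varepsilon\in[K^{-1/2},1/100]$, $\lambda\coloneqq1+\delta$ and $\beta\coloneqq\lambda(md)^{1/4}$, so that
\begin{align}\label{eq:beta}
\beta^2=\lambda^2\varrho m=\lambda^2d/\varrho .
\end{align}
Let $u\sim\cN(0,I_m/m)$, $v\sim\cN(0,I_d/d)$ and a standard Gaussian $G\in\RR^{m\times d}$ be independent, and set
\begin{align*}
B\coloneqq G+\beta uv^*,\qquad A\coloneqq m^{-1/2}B .
\end{align*}
After rescaling, the answer to a query $x$ is $Bx+\sigma g$.

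\begin{lemma}\label{lem:instance}
With probability $1-o(1)$ as $d\to\infty$, the following holds. The matrix $A$ lies in $\cA_{m,d}$, the two largest eigenvalues of $A^*A$ differ by at least $3\varepsilon\varrho$, and every $\varepsilon$-maximizer $\hat v$ satisfies $\abs{\scp{\hat v}v}\ge\varepsilon/2$.
\end{lemma}

The proof is in Appendix~\ref{sec:appendix}. From now on we consider an algorithm with at most $dK/2$ evaluations that returns an $\varepsilon$-maximizer with probability at least $3/5$ for every matrix in $\cA_{m,d}$. By Lemma~\ref{lem:instance} and averaging, we can fix its seed so that
\begin{align}\label{eq:success}
\EE\scp{\hat v}v^2\ge\varepsilon^2/8 .
\end{align}

\subsection{From storage to messages}

A \emph{block} consists of $D\coloneqq\lceil dK^{-100}\rceil$ consecutive queries, and a \emph{stage} of $\lfloor d/(2D)\rfloor$ consecutive blocks. So a stage has between $d/4$ and $d/2$ queries. We pad the run with zero queries to $J\geq1$ complete stages. Then $d/4\le T\le dK$, and there are $R=T/D\le K^{101}$ blocks. Let $R_j$ be the number of blocks in the first $j$ stages.

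The \emph{raw message} of block $b$ consists of the matrix $X_b\in\RR^{d\times D}$ of its queries and the state at its end. The sequence of raw messages takes at most $2^{F+RS}$ values, and
\begin{align}\label{eq:bits}
F+RS\le\varrho mdK^{-45}+mdK^{-99}\le2\varrho mdK^{-45}.
\end{align}

A message may depend strongly on a few linear combinations of the outputs without saying which ones. We append labels that disclose them. These labels have dependencies of their own, so we repeat the step, using up a part of the noise each time. The labels serve only the analysis and are not shown to the algorithm. Put
\begin{align*}
L\coloneqq\lceil20\log_2m\rceil,\qquad\varsigma\coloneqq\sigma/\sqrt{L+1},\qquad\theta^2\coloneqq mK^{-25},
\end{align*}
and note that $\varsigma^{-2}\le K^3$.

\begin{lemma}\label{lem:messages}
The raw messages can be extended to messages $\tau=(\tau_1,\dots,\tau_R)$ with finitely many values, where $\tau_b$ determines a subspace $\cC_b\subset\RR^D$, such that the following holds.
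\begin{enumerate}
\item[(i)] There are standard Gaussian matrices $N_b\in\RR^{m\times D}$, independent of each other and of $(u,v,G)$, and functions $h_b\colon\RR^{m\times D}\to[0,1]$ determined by $\tau_1,\dots,\tau_b$, such that for all $k$
\begin{align*}
\PP(\tau_1,\dots,\tau_k\mid u,v,G,N_1,\dots,N_R)=\prod_{b\le k}h_b(BX_b+\varsigma N_b).
\end{align*}
\item[(ii)] We have $\Ent(\tau\mid B)\lesssim\varrho mdK^{-45}$ and $\sum_b\EE\dim\cC_b\lesssim dK^{-20}$.
\item[(iii)] The matrix $\bar N_b\coloneqq\EE[N_b\mid B,\tau]$ satisfies $\norm{\bar N_bc}\le(L\theta+r_b)\norm c$ for all $c\perp\cC_b$, where $\EE[r_b^2\mid u,v,G]\le m^{-17}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a block $b$. We condition on $(u,v,G)$ and the earlier messages, and let $H$ be the entropy of the raw message under this conditioning.

\emph{Construction.} Write the noise of the block as $\varsigma(N^0+\dots+N^L)$ with independent standard Gaussian matrices. Put $V^0=BX_b$ and $V^{l+1}=V^l+\varsigma N^l$, so that $V^{L+1}$ is the matrix of answers. A given value of the raw message fixes $X_b$. This value occurs exactly if $V^{L+1}$, formed with that $X_b$, lies in a set which depends only on the value and the initial state of the block. Let $h^{L+1}$ be the indicator function of this set.

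Fix an $m^{-11}$-net of the unit sphere of $\RR^D$ with at most $(3m^{11})^D$ points. A label is a possibly empty tuple of net points. For $l=L,L-1,\dots,0$ define
\begin{align*}
g^l(V)\coloneqq\EE\,h^{l+1}(V+\varsigma N),\qquad s^l\coloneqq\varsigma\nabla\log g^l(V^l),
\end{align*}
where $N$ is standard Gaussian. For values that occur with positive probability, $g^l$ is smooth and positive. Let $\Pi^{l+1}$ be the projector onto the orthogonal complement of all vectors in the labels $c^{l+1},\dots,c^L$, with $\Pi^{L+1}=I$. If $l\ge1$, take the right singular vectors of $s^l\Pi^{l+1}$ whose singular values exceed $(L-l+1)\theta$, and let $k_l$ be their number. The label $c^l$ lists their nearest net points. Given the raw message and the previous labels, $c^l$ is a function of $V^l$. We let $h^l$ be $g^l$ times the indicator function of the set on which this function takes the given value.

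The message $\tau_b$ consists of the raw message and all labels, and $\cC_b$ is the span of the labels. Then (i) holds with $N_b=N^0$ and $h_b=h^1$.

\emph{One level.} Let $\cF_l$ be generated by the raw message, by $N^0,\dots,N^{l-1}$ and by $c^{l+1},\dots,c^L$. Then $\cF_{l-1}\subset\cF_l$ and $s^l=\EE[N^l\mid\cF_l]$. In particular $\EE\norm{s^l}_F^2\le mD$ and $s^0=\bar N_b$. With $\zeta\coloneqq N^{l-1}-s^l$ we have
\begin{align}\label{eq:level}
s^{l-1}=\EE[s^l\mid\cF_{l-1}]+\EE[\zeta\mid\cF_{l-1}].
\end{align}
Condition on all generators of $\cF_{l-1}$ except $c^l$. Then $N^{l-1}$ has a density $\pi(N)$ proportional to $e^{-\norm N_F^2/2}g^l(V^{l-1}+\varsigma N)$, and $\zeta=-\nabla\log\pi(N^{l-1})$. The operator $\varsigma^2\nabla^2\log g^l+I$ is a covariance, so $\nabla^2\log\pi\succeq-2I$. Hence, for every matrix $Y$,
\begin{align*}
\pi(N^{l-1}-Y)\ge\pi(N^{l-1})\,e^{\scp Y\zeta-\norm Y_F^2},\qquad\text{and so}\qquad\EE_\pi e^{\scp Y\zeta}\le e^{\norm Y_F^2}.
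\end{align*}
If $\bar\zeta$ is the mean of $\zeta$ on an event of probability $\alpha$, Jensen's inequality with $Y=\bar\zeta/2$ gives $\norm{\bar\zeta}_F^2\le4\log(1/\alpha)$. Applying this to the values of $c^l$ yields
\begin{align}\label{eq:zeta}
\EE\norm[\big]{\EE[\zeta\mid\cF_{l-1}]}_F^2\le4\Ent(c^l).
\end{align}
Give each label of length $k$ the weight $e^{-k\theta^2/16}$. Since $\theta^2/16\ge D\log(3m^{11})+20\log m$, the weights sum to at most $1+2m^{-20}$. By Gibbs' inequality,
\begin{align}\label{eq:label}
\Ent(c^l)\le\theta^2\,\EE k_l/16+2m^{-20}.
\end{align}

\emph{Iteration.} Let $\dist(Y,t)$ be the Frobenius distance from $Y$ to the matrices of operator norm at most $t$. It is convex in $Y$. Put $E_l\coloneqq\EE\dist(s^l\Pi^{l+1},(L-l)\theta)^2$. The choice of $c^l$ gives
\begin{align*}
\theta^2\,\EE k_l\le E_l\qquad\text{and}\qquad\dist\big(s^l\Pi^l,(L-l+1)\theta\big)\le m^{-11}\norm{s^l}_F .
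\end{align*}
Multiply~\eqref{eq:level} by the $\cF_{l-1}$-measurable projector $\Pi^l$. Convexity, \eqref{eq:zeta} and~\eqref{eq:label} show that
\begin{align*}
E_{l-1}\le2m^{-22}mD+8\Ent(c^l)\le E_l/2+18m^{-20}.
\end{align*}
Thus $E_l\le2^{l-L}E_L+36m^{-20}$. Since $E_L\le mD$, we get $E_0\le m^{-17}$, which is (iii).

By (F5), $\norm{s^L}_F^2\le2\log(1/g^L(V^L))$. The mean of this logarithm is the entropy of the raw message given $N^0,\dots,N^{L-1}$. Hence $E_L\le2H$, and $\theta^2\sum_l\EE k_l\le4H+m^{-19}$. By~\eqref{eq:label}, the entropy of $\tau_b$ is at most $2H+m^{-18}$. Averaging over the conditioning, summing over $b$ and using~\eqref{eq:bits} proves (ii).
\end{proof}

We record some consequences. Put $f_b(V)\coloneqq\EE h_b(V+\varsigma N)$. The probability of $\tau_1,\dots,\tau_k$ given $(u,v,G)$ is $\prod_{b\le k}f_b(BX_b)$. So the numbers $\ell_b\coloneqq\log(1/f_b(BX_b))$ satisfy
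\begin{align}\label{eq:ell}
\frac1T\sum_b\EE\,\ell_b=\frac{\Ent(\tau\mid B)}T\lesssim\varrho mK^{-45}.
\end{align}
Given $(B,\tau)$, the matrix $N_b$ has density $h_b(BX_b+\varsigma N)/f_b(BX_b)$ with respect to the standard Gaussian measure. Let $\Sigma_b$ be its covariance, an operator on $\RR^{m\times D}$. It depends only on $\tau_1,\dots,\tau_b$ and $BX_b$, and
\begin{align}\label{eq:hessian}
-\varsigma^2\nabla^2\log f_b(BX_b)=I-\Sigma_b .
\end{align}
Put $\nu_b\coloneqq\EE[\norm{N_b^*N_b-mI}\mid B,\tau]$. For $c\in\RR^D$ and the standard basis $(e_i)$ of $\RR^m$,
\begin{align}\label{eq:column}
\begin{split}
\sum_{i=1}^m\scp{e_ic^*}{(I-\Sigma_b)(e_ic^*)}&=m\norm c^2-\EE\big[\norm{N_bc}^2\mid B,\tau\big]+\norm{\bar N_bc}^2\\
&\le\nu_b\norm c^2+\norm{\bar N_bc}^2 .
\end{split}
\end{align}
Finally, Jensen's inequality, (F1) and $\log R\le D$ give
\begin{align}\label{eq:nu}
\EE\big[\max_b\nu_b\bigm|u,v,G\big]\lesssim\sqrt{mD}\lesssim\varrho mK^{-50}.
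\end{align}

\subsection{Information about the spike}

Besides the messages, we disclose the exact outputs of a few random blocks. Let $n\coloneqq\lceil K^{45}\rceil$. Let $\mathbf b=(b_1,\dots,b_n)$ and $\mathbf b'=(b_1',\dots,b_n')$ consist of uniform indices from $\{1,\dots,R\}$, independent of each other and of everything else. Let $\cW_j$ be the span of the queries in the blocks $b_i\le R_j$. Let $\cW_j'$ be the span of $\cW_j$ and the queries in the blocks $b_i'\le R_j$. We use two sets of data,
\begin{align*}
\cD_j\coloneqq(\tau_1,\dots,\tau_{R_j},\mathbf b,BP_{\cW_j}),\qquad
\cD_j'\coloneqq(\tau_1,\dots,\tau_{R_j},\mathbf b,\mathbf b',BP_{\cW_j'}),
\end{align*}
and define
\begin{align*}
p_j\coloneqq\frac2{\varrho m}\,\MI(u;\cD_j'\mid v),\qquad q_j\coloneqq\frac2d\,\MI(v;\cD_j\mid u).
\end{align*}
We have $p_0=q_0=0$. Since $u$ and $v$ are independent, removing the conditioning does not increase these mutual informations.

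Some directions may be queried very often. Let $\cU_j$ be the span of the eigenvectors of $\sum_{b\le R_j}X_bX_b^*$ with eigenvalues above $K^{10}$. This matrix has trace at most $dK$, and $\dim\cW_j'\le2nD$. Hence
\begin{align}\label{eq:often}
\dim(\cU_j+\cW_j')\lesssim dK^{-9},\qquad\sum_{b\le R_j}\norm{X_b^*w}^2\le K^{10}\norm w^2\quad\text{for }w\perp\cU_j .
\end{align}

The next lemma bounds correlations in terms of information.

\begin{lemma}\label{lem:overlap}
Let $w\sim\cN(0,I_k/k)$, let $\cD$ be a random variable, and put $\iota=2\MI(w;\cD)/k$.
\begin{enumerate}
\item[(i)] If $P$ is an orthogonal projector determined by $\cD$, then
\[\EE\norm{Pw}^2\le\lambda\iota+\frac{2\,\EE\rank P}{\delta k}.\]
\item[(ii)] If $W$ is a symmetric matrix determined by $\cD$ with $\norm W\le\kappa$, then
\[\EE\scp w{Ww}\le2\kappa\iota+\frac{\EE\tr W}k+\frac{\EE\norm W_F^2}{2\kappa k}.\]
\end{enumerate}
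\end{lemma}
\begin{proof}
For a fixed symmetric $Y\prec I$ we have $\log\EE e^{k\scp w{Yw}/2}=-\frac12\log\det(I-Y)$. Apply (F2) with $Y=P/\lambda$ and use $\log(1+1/\delta)\le1/\delta$ to get (i). For (ii) take $Y=W/(2\kappa)$ and use $-\log(1-t)\le t+t^2$ for $\abs t\le1/2$.
\end{proof}

In the other direction, we bound information by the cost of absorbing a change of the spike into $G$. For $Z\in\RR^{m\times d}$ put
\begin{align*}
\Phi_j(Z)\coloneqq\varsigma^{-2}\sum_{b\le R_j}\scp{ZX_b}{(I-\Sigma_b)(ZX_b)} .
\end{align*}
The first term in the following bound does not involve the noise level. This is why $\sigma$ will only affect the additive errors.

\begin{lemma}\label{lem:information}
Let $(\cD,\cW)$ be $(\cD_j,\cW_j)$ or $(\cD_j',\cW_j')$. Let $e_1,\dots,e_d$ be an orthonormal basis of $\RR^d$ determined by $\cD$. Let $Z_1,\dots,Z_d$ be square integrable matrices, determined by $(\cD,u,v)$, that vanish on $\cW$. Then
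\begin{align*}
\MI(v;\cD\mid u)\le\frac12\,\EE\sum_{i=1}^d\log\Big(1+\frac{\beta^2}d\,\EE\big[\norm{ue_i^*-Z_i}_F^2+\Phi_j(Z_i)\bigm|\cD,u\big]\Big).
\end{align*}
Likewise, for an orthonormal basis $e_1,\dots,e_m$ of $\RR^m$ and such matrices $Z_1,\dots,Z_m$,
\begin{align*}
\MI(u;\cD\mid v)\le\frac{\beta^2}{2m}\,\EE\sum_{i=1}^m\big(\norm{e_iv^*-Z_i}_F^2+\Phi_j(Z_i)\big).
\end{align*}
\end{lemma}
\begin{proof}
Put $\Theta=\beta uv^*$ and $f(B)=\prod_{b\le R_j}f_b(BX_b)$. The discrete part of $\cD$ fixes $f$ and $\cW$. Up to a factor independent of $\Theta$, the likelihood of $\cD$ is
\begin{align*}
\mathcal L(\Theta)=\int e^{-\norm{B-\Theta}_F^2/2}f(B)\,\mathrm dB,
\end{align*}
where we integrate over the affine space of matrices with the observed value of $BP_\cW$. The normalized integrand is the density of $B$ given $(\cD,u,v)$. Write $\EE'$ and $\Var'$ for the mean and variance under this density. For every direction $Y$,
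\begin{align*}
-\partial_Y^2\log\mathcal L=\norm Y_F^2-\Var'\scp BY .
\end{align*}
A matrix $Z$ that vanishes on $\cW$ is tangent to the affine space. Put $\zeta=\scp{B-\Theta}Z-\partial_Z\log f$. Since $f$ and its derivatives are bounded, we may integrate by parts. With~\eqref{eq:hessian} this gives
\begin{align*}
\EE'\zeta=0,\qquad\EE'\big[\zeta\scp BY\big]=\scp ZY,\qquad\EE'\zeta^2=\norm Z_F^2+\EE'\Phi_j(Z).
\end{align*}
Expanding $\Var'(\scp BY-\zeta)\ge0$, as in the Cram\'er--Rao inequality, we obtain
\begin{align}\label{eq:cr}
-\partial_Y^2\log\mathcal L\le\norm{Y-Z}_F^2+\EE'\Phi_j(Z).
\end{align}

The density of $v$ given $(\cD,u)$ is proportional to $e^{-d\norm v^2/2}\mathcal L(\beta uv^*)$. Its Fisher information matrix is $\cJ=dI+\EE[-\nabla_v^2\log\mathcal L\mid\cD,u]$. By (F3) and Hadamard's determinant inequality,
\begin{align*}
\MI(v;\cD\mid u)\le\tfrac12\,\EE\log\det(\cJ/d)\le\tfrac12\,\EE\sum_i\log\big(\scp{e_i}{\cJ e_i}/d\big).
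\end{align*}
Since $\Theta$ is linear in $v$, inequality~\eqref{eq:cr} with $Y=ue_i^*$ and $Z=Z_i$ proves the first claim. The second follows by exchanging the roles of $u$ and $v$ and using $\log(1+t)\le t$.
\end{proof}

\subsection{Progress within one stage}

We first bound the information about $u$ by the information about $v$.

\begin{proposition}\label{prop:forward}
For $0\le j\le J$ we have $p_j\le\lambda^3q_j+CK^{-8}$.
\end{proposition}
\begin{proof}
Let $\cK\coloneqq\cU_j+\cW_j'+\sum_{b\le R_j}X_b\cC_b$. By~\eqref{eq:often} and Lemma~\ref{lem:messages}(ii), $\EE\dim\cK\lesssim dK^{-9}$. The space $\cK$ is determined by $(\cD_j,\mathbf b')$, and $\mathbf b'$ is independent of $(v,\cD_j)$. So Lemma~\ref{lem:overlap}(i) gives
\begin{align*}
\EE\norm{P_\cK v}^2\le\lambda q_j+CK^{-8}.
\end{align*}
Put $w=v-P_\cK v$. The second part of Lemma~\ref{lem:information}, applied to $\cD_j'$ with $Z_i=e_iw^*$, and~\eqref{eq:beta} yield
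\begin{align*}
p_j\le\lambda^2\,\EE\norm{P_\cK v}^2+\frac{\lambda^2}m\,\EE\sum_{i=1}^m\Phi_j(e_iw^*).
\end{align*}
The vector $X_b^*w$ is orthogonal to $\cC_b$. Hence~\eqref{eq:column}, Lemma~\ref{lem:messages}(iii) and~\eqref{eq:often} show that
\begin{align*}
\sum_{i=1}^m\Phi_j(e_iw^*)\le K^{13}\norm v^2\max_b\big(\nu_b+2L^2\theta^2+2r_b^2\big).
\end{align*}
By~\eqref{eq:nu}, the mean of the maximum given $(u,v,G)$ is at most $CmK^{-24}$. So the last term in the bound for $p_j$ is at most $CK^{-11}$.
\end{proof}

For the converse direction we need the output directions on which the messages depend strongly. A single block contributes little to any one of them, so they can be found from a random sample of blocks.

Define $\Xi_b\coloneqq I-\min(\Sigma_b,2)$ by spectral calculus. Then $\norm{\Xi_b}\le1$ and $\Xi_b=(I-\Sigma_b)+(\Sigma_b-2I)_+$. For $t>0$ we have $(1-\min(t,2))^2+(t-2)_+\le4(t-1-\log t)$. So (F5) gives
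\begin{align}\label{eq:xi}
\norm{\bar N_b}_F^2+\tr\Xi_b^2+\tr(\Sigma_b-2I)_+\le8\ell_b .
\end{align}
Define a symmetric matrix $\Gamma_b\in\RR^{m\times m}$ by
\begin{align*}
\scp a{\Gamma_ba}\coloneqq\sum_{t=1}^D\norm{\Xi_b(ac_t^*)}_F^2,
\end{align*}
where $(c_t)$ is any orthonormal basis of $\RR^D$. Then $0\preceq\Gamma_b\preceq DI$ and $\tr\Gamma_b\le8\ell_b$. Put
\begin{align*}
\hat\Gamma_j\coloneqq\frac1{nD}\sum_{i:\,b_i\le R_j}\Gamma_{b_i},
\end{align*}
and define $\hat\Gamma_j'$ in the same way from $\mathbf b'$. With $\eta\coloneqq K^{-22}$, let $Q_j$ be the spectral projector of $\hat\Gamma_j$ for the interval $[0,\eta]$. It is determined by $\cD_j$. By~\eqref{eq:ell},
\begin{align}\label{eq:rank}
\EE\tr\hat\Gamma_j=\EE\tr\hat\Gamma_j'\lesssim\varrho mK^{-45},\qquad\EE\rank(I-Q_j)\lesssim\varrho mK^{-23}.
\end{align}
The next lemma says that the messages hardly react to changes of $B$ within the range of $Q_k$.

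\begin{lemma}\label{lem:residual}
Let $0\le k\le j$. Let $\cV\perp\cU_j$ be a subspace of $\RR^d$ with an orthonormal basis $(e_i)$ determined by $\cD_j$. Then
\begin{align*}
\frac1{\varrho d}\,\EE\sum_i\Phi_k(Q_kue_i^*)\le4K^{-2}p_j+CK^{-8}.
\end{align*}
\end{lemma}
\begin{proof}
For $b\le R_k$, let $\mu_t$ and $c_t$ be the eigenvalues and orthonormal eigenvectors of $X_b^*P_\cV X_b$. Then $0\le\mu_t\le K^{10}$ by~\eqref{eq:often}, and $\sum_t\mu_t\le D$. Define a symmetric matrix $\Lambda_b$ by
\begin{align*}
\scp{a'}{\Lambda_ba}\coloneqq\sum_t\mu_t\scp{a'c_t^*}{\Xi_b(ac_t^*)} .
\end{align*}
Since $I-\Sigma_b\preceq\Xi_b$, we have
\begin{align}\label{eq:philambda}
\sum_i\Phi_k(Q_kue_i^*)\le\varsigma^{-2}\sum_{b\le R_k}\scp{Q_ku}{\Lambda_bQ_ku}.
\end{align}
Moreover,
\begin{align}\label{eq:lambda}
\norm{\Lambda_b}\le D,\qquad\Lambda_b^2\preceq K^{10}D\,\Gamma_b,\qquad\tr\Lambda_b\le D\nu_b+8K^{10}\ell_b .
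\end{align}
The first two bounds follow from $\norm{\Lambda_ba}\le\sum_t\mu_t\norm{\Xi_b(ac_t^*)}_F$ and the Cauchy--Schwarz inequality. The third follows from~\eqref{eq:column} and~\eqref{eq:xi}.

We now use the second sample. Put
\begin{align*}
\hat\Lambda\coloneqq\frac1{nD}\sum_{i:\,b_i'\le R_k}\Lambda_{b_i'} .
\end{align*}
None of $u$, $Q_k$ and $\Lambda_b$ depends on $\mathbf b'$. So the mean of the right-hand side of~\eqref{eq:philambda} equals $\varsigma^{-2}T\,\EE\scp u{Q_k\hat\Lambda Q_ku}$. By~\eqref{eq:lambda} and convexity of the squared norm, $\norm{\hat\Lambda}\le1$ and $\hat\Lambda^2\preceq K^{10}\hat\Gamma_k'$.

Given $(u,v,G,\tau)$, the difference $\hat\Gamma_k-\hat\Gamma_k'$ is an average of $n$ independent centered symmetric matrices of norm at most one. By (F4), the event $\norm{\hat\Gamma_k-\hat\Gamma_k'}\le\eta$ fails with conditional probability at most $2me^{-K/8}\le m^{-10}$. Let $W$ equal $Q_k\hat\Lambda Q_k$ on this event and zero otherwise. Then $W$ is determined by $\cD_j'$, and
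\begin{align*}
\norm W\le(2\eta K^{10})^{1/2}\le2K^{-6}\eqqcolon\kappa .
\end{align*}
From~\eqref{eq:ell}, \eqref{eq:nu}, \eqref{eq:rank} and~\eqref{eq:lambda} we get
\begin{align*}
\EE\norm W_F^2&\le K^{10}\,\EE\tr\hat\Gamma_k'\lesssim\varrho mK^{-35},\\
\EE\tr W&\le\EE(\tr\hat\Lambda)_++\EE\rank(I-Q_k)\lesssim\varrho mK^{-23}.
\end{align*}
Lemma~\ref{lem:overlap}(ii), with $\iota\le\varrho p_j$, now gives
\begin{align*}
\EE\scp u{Q_k\hat\Lambda Q_ku}\le\EE\scp u{Wu}+m^{-10}\le\varrho\big(4K^{-6}p_j+CK^{-23}\big).
\end{align*}
The claim follows since $\varsigma^{-2}T\le K^4d$.
\end{proof}

\begin{proposition}\label{prop:backward}
For $1\le j\le J$ we have
\begin{align*}
q_j\le\lambda^3\,\frac{p_j+p_{j-1}}2+\delta p_j+CK^{-8}.
\end{align*}
\end{proposition}
\begin{proof}
We choose an orthogonal decomposition $\RR^d=\cK_0\oplus\cX\oplus\cY$ determined by $\cD_j$. The space $\cK_0$ contains $\cU_j+\cW_j$ and satisfies $1\le\dim\cK_0\le CdK^{-9}$. The space $\cX$ has dimension $\lfloor d/2\rfloor$, and $\cK_0+\cX$ contains all queries of stage $j$. This is possible because a stage has at most $d/2$ queries. Then $\dim\cY\le d/2$.

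Apply the first part of Lemma~\ref{lem:information} to $\cD_j$, with a basis adapted to this decomposition and
\begin{align*}
Z_i=\begin{cases}0&\text{if }e_i\in\cK_0,\\ Q_jue_i^*&\text{if }e_i\in\cX,\\ Q_{j-1}ue_i^*&\text{if }e_i\in\cY.\end{cases}
\end{align*}
By Jensen's inequality, the vectors in $\cK_0$ contribute at most $CK^{-9}\log(1+\beta^2/d)\le CK^{-8}$ to the bound for $q_j$. For the other vectors we use $\log(1+t)\le t$. If $e_i\in\cY$, then $Z_iX_b=0$ for all blocks of stage $j$, and hence $\Phi_j(Z_i)=\Phi_{j-1}(Z_i)$. So we can apply Lemma~\ref{lem:residual} with $(\cV,k)=(\cX,j)$ and with $(\cV,k)=(\cY,j-1)$. By~\eqref{eq:beta} this gives
\begin{align*}
q_j\le\frac{\lambda^2}{2\varrho}\Big(\EE\norm{(I-Q_j)u}^2+\EE\norm{(I-Q_{j-1})u}^2\Big)+8\lambda^2K^{-2}p_j+CK^{-8}.
\end{align*}
The projector $Q_k$ is determined by $\cD_k'$. Thus Lemma~\ref{lem:overlap}(i) and~\eqref{eq:rank} show that $\EE\norm{(I-Q_k)u}^2\le\varrho(\lambda p_k+CK^{-22})$. Finally, $8\lambda^2K^{-2}\le\delta$.
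\end{proof}

\subsection{The number of evaluations}

The two propositions combine to the main theorem.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:main} hold. Suppose that an algorithm with storage $S$ and feedback at most $F$ returns an $\varepsilon$-maximizer with probability at least $3/5$ for every $A\in\cA_{m,d}$. Then its number of evaluations is at least
\begin{align}\label{eq:main}
10^{-4}\,\gamma\,\frac{d\log d}{\sqrt\varepsilon}.
\end{align}
\end{theorem}
\begin{proof}
The quantity~\eqref{eq:main} is smaller than $dK/2$. So we may assume that the algorithm makes at most $dK/2$ evaluations, and the results above apply. Inserting Proposition~\ref{prop:forward} into Proposition~\ref{prop:backward} gives
\begin{align*}
\big(1-\tfrac12\lambda^6-\delta\lambda^3\big)q_j\le\tfrac12\lambda^6q_{j-1}+CK^{-8}.
\end{align*}
Since $\delta\le1/100$, we have $\lambda^6\le1+7\delta$ and $\lambda^3\le1.1$. Hence
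\begin{align*}
q_j\le(1+20\delta)q_{j-1}+CK^{-8}.
\end{align*}
With $q_0=0$ and $\delta\ge K^{-1/2}$ we obtain $q_J\le K^{-7}e^{20\delta J}$.

The output $\hat v$ is determined by $\cD_J$. By~\eqref{eq:success} and Lemma~\ref{lem:overlap}(i),
\begin{align*}
\frac1{8K^2}\le\EE\scp{\hat v}v^2\le\lambda q_J+\frac2{\delta d},
\end{align*}
so that $q_J\ge K^{-3}$. It follows that $e^{20\delta J}\ge K^4$, that is,
\begin{align*}
J\ge\frac{\log K}{5\delta}=\frac{\gamma\log d}{2000\sqrt\varepsilon}.
\end{align*}
Before padding, the algorithm made at least $(J-1)d/4$ evaluations. For large $d$ this is at least~\eqref{eq:main}.
\end{proof}

If the matrix is tall enough, a query is so much shorter than an output that the condition on the feedback can be removed.

\begin{corollary}\label{cor:main}
Let $\gamma\in(0,1)$, let $d$ be sufficiently large in terms of $\gamma$, and let $d^{-\gamma/200}\le\varepsilon\le10^{-5}$ and $\sigma\ge d^{-\gamma/200}$. Consider an algorithm with storage at most $md^{1-\gamma}$ that returns an $\varepsilon$-maximizer with probability at least $2/3$ for every $A\in\cA_{m,d}$. Then the lower bound~\eqref{eq:main} holds in each of the following cases:
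\begin{enumerate}
\item[(i)] $m=\lfloor d^{1+\gamma/2}\rfloor$, with no further condition on the algorithm;
\item[(ii)] $m=d$, and the feedback is at most $d^{2-\gamma/4}$.
\end{enumerate}
If also $\sigma\le\varepsilon^2/\log^6d$, then Algorithm~\ref{alg:cheb} is admissible in both cases and attains~\eqref{eq:main} up to a factor $\bigO(1/\gamma)$.
\end{corollary}
\begin{proof}
Case (ii) follows from Theorem~\ref{thm:lower}, because $d^{2-\gamma/4}\le d^2K^{-45}$.

In case (i) we may assume $T\le dK$. We modify the algorithm by rounding each coordinate of each query towards zero to a multiple of $d^{-4}$. For $A\in\cA_{m,d}$ this changes the law of an answer by at most $3d^{-7/2}\sqrt m/\sigma$ in total variation. The success probability thus changes by $o(1)$ and remains at least $3/5$. The storage is unchanged, and the feedback of the modified algorithm is at most
\begin{align*}
Td\log_2(2d^4+1)\le d^2K^2\le\varrho mdK^{-45}.
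\end{align*}
So Theorem~\ref{thm:lower} applies. The last claim follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[Matrices with a spectral gap]
By Lemma~\ref{lem:instance}, the lower bounds remain true if the algorithm only has to succeed when the two largest eigenvalues of $A^*A$ differ by at least $3\varepsilon\varrho$. A spectral gap, as assumed in~\cite{bm}, therefore does not remove the factor $d$ in our model.
\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

In the range of Corollary~\ref{cor:main}, the best way to maximize $\norm{Av}$ without the adjoint is, up to a constant factor, to imitate each adjoint product by $d$ evaluations. The factors $d$, $\log d$ and $\varepsilon^{-1/2}$ are all necessary at the same time. The bounds are asymptotic and concern the worst case. Within this model, a faster method for operators such as the Radon transform has to use their structure.

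Three questions remain open. The first is whether the condition on the feedback can be removed for square matrices. Our messages contain the queries, and a method that keeps using outputs as inputs makes them too long. The second is whether estimating the number $\norm A$ is as hard as finding a maximizer. This would require a much finer control of the information than our additive errors allow.

The third concerns exact evaluations. We use the noise to make the likelihood of the messages smooth. Without noise, an algorithm can run an arbitrary branching program on the columns of $A$. For such programs, when the output fits into the storage, the lower bounds that we know of exceed the number of inputs only by polylogarithmic factors, cf.~\cite{bssv}. Extending Theorem~\ref{thm:lower} to $\sigma=0$ therefore appears to need new ideas in complexity theory.

\appendix

\section{Appendix}
\label{sec:appendix}

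We use the following standard facts.
\begin{itemize}
\item[(F1)] For a standard Gaussian matrix in $\RR^{m\times k}$ with $k\le m$, all singular values differ from $\sqrt m$ by at most $\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$~\cite{ds}.
\item[(F2)] If $w'$ is an independent copy of $w$, then $\EE\phi(w,\cD)\le\MI(w;\cD)+\EE\log\EE_{w'}e^{\phi(w',\cD)}$ whenever these means exist. This is the Donsker--Varadhan inequality.
\item[(F3)] A smooth density $\pi$ with finite second moments and finite Fisher information matrix $\cJ=\int\nabla\pi\nabla\pi^*/\pi$ has differential entropy at least that of $\cN(0,\cJ^{-1})$. This is Stam's inequality~\cite{stam} after a linear change of variables, see also~\cite{alpc}.
\item[(F4)] The average of $n$ independent centered symmetric $m\times m$ matrices of norm at most one has norm larger than $\eta$ with probability at most $2me^{-n\eta^2/8}$~\cite[Theorem~1.3]{tropp}.
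\item[(F5)] Let a probability measure have density at most $e^\ell$ with respect to the standard Gaussian measure, mean $\bar x$, and covariance eigenvalues $t_i$. Then $\norm{\bar x}^2+\sum_i(t_i-1-\log t_i)\le2\ell$. Indeed, its relative entropy is at most $\ell$, and among measures with the same first two moments the Gaussian one has the smallest relative entropy.
\end{itemize}

To locate the largest singular value of $B$ we use the bidiagonal form of spiked Gaussian matrices, as in~\cite{bv}.

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
All estimates below hold with probability $1-o(1)$. Given $v$, the rows of $B$ are independent with law $\cN(0,I+\beta^2vv^*/m)$. After a rotation of $\RR^d$, the matrix $B$ is thus standard Gaussian with its first column multiplied by $\alpha=(1+\beta^2\norm v^2/m)^{1/2}$. Householder bidiagonalization, starting with this column, gives an upper bidiagonal matrix with the same singular values. Its diagonal is $\alpha\chi_m,\chi_{m-1},\dots$ and its superdiagonal is $\chi_{d-1},\chi_{d-2},\dots$, with independent chi-distributed variables.

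In the first $k=\lceil d^{1/4}\rceil$ columns, these entries differ by $\bigO(\log d)$ from those of the infinite bidiagonal matrix $B_\infty$ with diagonal $\sqrt{m+\beta^2},\sqrt m,\sqrt m,\dots$ and constant superdiagonal $\sqrt d$. Put
\begin{align*}
x_1=\lambda^{-2}(1+\beta^2/m)^{-1/2},\qquad x_i=\lambda^{-2i}\quad(i\ge2).
\end{align*}
A direct calculation with~\eqref{eq:beta} shows that
\begin{align*}
B_\infty^*B_\infty x=\big(m+d+\sqrt{md}\,(\lambda^2+\lambda^{-2})\big)x .
\end{align*}
Cutting $x$ off after $k$ entries causes an error smaller than any power of $1/d$, because $k\delta\ge d^{1/5}$. Since $(\lambda-\lambda^{-1})^2\ge\delta^2=4\varepsilon$, we obtain
\begin{align*}
\norm B^2\ge(\sqrt m+\sqrt d)^2+4\varepsilon\sqrt{md}-\bigO(\sqrt m\log d).
\end{align*}
By (F1), $\norm G\le\sqrt m+\sqrt d+\log d$. As $\log d=o(\varepsilon\sqrt d)$, it follows that $\norm A\ge1$ and
\begin{align}\label{eq:outlier}
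\norm B^2\ge\norm G^2+3\varepsilon\sqrt{md}.
\end{align}
The second singular value of $B$ is at most $\norm G$, which proves the claim about the gap.

Next, $\norm u$, $\norm v$ and $\norm{G^*u}/\sqrt d$ are $1+o(1)$, and $\beta\sqrt d\le\lambda\sqrt{md}$. Hence every unit vector $w$ satisfies
\begin{align}\label{eq:difference}
\begin{split}
\abs[\big]{\norm{Bw}^2-\norm{Gw}^2}&\le\big(2\beta\norm{G^*u}+\beta^2\norm u^2\norm v\big)\abs{\scp wv}\\
&\le4\sqrt{md}\,\abs{\scp wv}.
\end{split}
\end{align}
By (F1) we also have $\norm{G^*G-mI}\le(3+o(1))\sqrt{md}$. With~\eqref{eq:difference} this gives $\norm{B^*B-mI}\le8\sqrt{md}$, so $A\in\cA_{m,d}$. Finally, an $\varepsilon$-maximizer satisfies $\norm{B\hat v}^2\ge\norm B^2-\varepsilon\sqrt{md}$. By~\eqref{eq:outlier} and~\eqref{eq:difference}, this forces $\abs{\scp{\hat v}v}\ge\varepsilon/2$.
\end{proof}

\end{document}
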